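# Sharp sample amplification for Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification turns $n$ independent draws from an unknown distribution into $n+m$ draws that pass for a genuine sample, even to an observer who knows the distribution. For unstructured discrete distributions, product distributions and regular exponential families, this is possible once $n$ reaches the square root of the number of parameters. For Bayesian networks, the available bounds range from a square root to the full cost of learning. We close this gap. For every known graph whose probability tables have $K$ entries, we give an amplifier with total variation error at most $m\sqrt{(e^{CK/n}-1)/n}$, without positivity or mixing assumptions. We prove a worst-case lower bound of the same form, for all $n$ and $m$, over binary networks with $d$ nodes and in-degree $2\le\Delta\le d^{1/4}$. The first additional draw therefore costs $\Theta(K/\log K)$ samples, where $K\asymp d2^\Delta$. For alphabets of size $k$, we show that the cost is $dk^{\Delta+1/2}$ up to logarithmic factors. The square-root law already fails for six-state Markov chains of length $d$, which require $\Omega(d/\log^2d)$ samples.

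## 1 Introduction

### 1.1 Prior literature

Sample amplification asks when a dataset can be enlarged without leaving a statistical trace. An amplifier receives $n$ independent draws from an unknown distribution $P$. It must return $n+m$ draws whose joint law is close to $P^{n+m}$ in total variation. Axelrod et al. (2020) introduced the problem and showed that it can be much easier than learning. One additional draw costs $\Theta(\sqrt k)$ samples for distributions on $k$ points, and $\Theta(\sqrt d)$ samples for $d$-dimensional Gaussians with known covariance. They left tight bounds for other natural families as an open direction.

Axelrod et al. (2024) extended this square-root law to product distributions and to exponential families satisfying regularity conditions. They gave two general methods. The first modifies a sufficient statistic and then resamples the data. The second draws new observations from an estimate of $P$ and shuffles them among held-out observations. Feldman et al. (2026) applied amplification to data-dependent probability estimation and computed the $\chi^2$ cost of duplicating an observation. The square-root law is not universal. Amplification is as hard as learning for a Gaussian model with low-rank covariance (Axelrod et al., 2024) and for examples labelled by a parity (Bansal et al., 2026).

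These results leave open the basic model of dependent discrete data, the Bayesian network. Consider $d$ binary variables on a known graph of bounded in-degree. The class contains all product distributions, so amplification needs $\Omega(\sqrt d)$ samples. It can be learned from $\tilde O(d)$ samples (Canonne et al., 2017; Bhattacharyya et al., 2021), and learning suffices for amplification. We know of no sharper published bounds.

The two general methods do not apply directly. The regularity conditions of the first fail when some parent configurations are rare. The second needs an estimate $Q$ for which $\chi^2(Q\|P)$ is small. Smoothing the tables can make this divergence infinite, and leaving them unsmoothed can make it exponential in $d$.

### 1.2 Our contribution

We make two main contributions. First, we determine the worst-case amplification error for binary networks at every $n$ and $m$, up to absolute constants in front and in the exponent. At bounded in-degree of at least two, the sample complexity is $\Theta(d/\log d)$. Second, we determine the dependence on the alphabet size up to logarithmic factors, with lower bounds that hold for trees and for Markov chains. Table 1 summarizes the results.

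| Class | Order of number of parameters | Samples for one additional draw | Reference |
|---|---|---|---|
| Distributions on $k$ points | $k$ | $\Theta(\sqrt k)$ | Axelrod et al. (2020) |
| Products of $d$ bits | $d$ | $\Theta(\sqrt d)$ | Axelrod et al. (2024) |
| Binary networks, in-degree $\Delta\ge2$ | $d2^\Delta$ | $\Theta(d2^\Delta/\log(d2^\Delta))$ | Corollary 1 |
| $k$-ary networks, in-degree $\Delta\ge1$ | $dk^{\Delta+1}$ | $\tilde\Theta(dk^{\Delta+1/2})$ | Corollary 2 |
| Six-state Markov chains | $d$ | $\Omega(d/\log^2d)$ and $O(d/\log d)$ | Theorems 1 and 4 |

*Table 1: Worst-case sample complexity of amplification. The ranges of the parameters are given in the cited results.*

Our amplifiers build on the two methods of Axelrod et al. (2024). For the shuffling method, we supply an estimate that abandons a partly generated observation when the data support it poorly. For the sufficiency method, we let two batches share one observation and bound the mutual information between their counts by telescoping over the batch size. We resample by permuting columns within strata, a device also used to create conditionally independent copies of a variable (Doran et al., 2014; Liu et al., 2024). Our lower bounds use the fact that an amplifier cannot predict labels it has not seen, as do those of Bansal et al. (2026). The main hard instance is a Bloom filter (Bloom, 1970) whose cells hold secret bits, much as in hash-based signatures (Reyzin and Reyzin, 2002).

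We define the problem in §2 and present the amplifiers in §3. The lower bound for binary networks is in §4, and §5 treats larger alphabets, trees and Markov chains. Limitations are discussed in §6. All proofs are in the appendices.

## 2 Sample amplification in Bayesian networks with a known graph

Let $G$ be a directed acyclic graph on nodes $1,\dots,d$, numbered in topological order. Node $j$ has parents $\mathrm{pa}(j)$ and an alphabet of size $k_j\ge2$. The model $\mathcal P_G$ consists of all distributions of the form
$$P(x)=\prod_{j=1}^dP_j(x_j\mid x_{\mathrm{pa}(j)}).$$

A *stratum* $(j,u)$ is the event $x_{\mathrm{pa}(j)}=u$, and we write $p_{j,u}$ for its probability. A *cell* $(j,u,a)$ is the event that, in addition, $x_j=a$. Node $j$ has $U_j=\prod_{i\in\mathrm{pa}(j)}k_i$ strata, and the total number of cells is
$$K=\sum_{j=1}^dU_jk_j .$$
We view a sample as an array with one row per observation and one column per node. Its stratum and cell counts are $N_{j,u}$ and $N_{j,u,a}$.

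We write $Pf=\sum_xP(x)f(x)$ and reserve $\mathsf E$ for expectation over data and algorithms. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Amplification error).** For $n,m\ge1$, let
$$\varepsilon_G(n,m)=\inf_A\sup_{P\in\mathcal P_G}\mathrm{TV}(AP^n,P^{n+m}).$$
Here $A$ ranges over randomized maps from $n$ rows to $n+m$ rows, and $AP^n$ is the law of the output. The *sample complexity* $n_G^*$ is the least $n$ with $\varepsilon_G(n,1)\le1/3$.

The error is nonincreasing in $n$, since surplus input rows can be passed through. It is nondecreasing in $m$, since surplus output rows can be dropped.

Let $\mathcal G(d,\Delta,k)$ be the set of graphs with $d$ nodes, in-degree at most $\Delta$ and all alphabets of size $k$. Let $n^*(d,\Delta,k)$ be the maximum of $n_G^*$ over this set. A graph is *perfect* if the parents of each node are pairwise adjacent. Paths and trees are perfect. Finally, define
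$$\Phi_\kappa(n,m)=\min\Big\{1,\ m\sqrt{(e^{\kappa/n}-1)/n}\Big\}.$$

## 3 Amplifiers and their error

### 3.1 Ancestral sampling with restarts

The first amplifier has three steps.

1. Draw $\nu\sim\mathrm{Poi}(n/4)$. If $\nu=0$ or $\nu>n/2$, return any array. Otherwise compute the counts of the first $\nu$ rows.
2. Generate $m$ rows independently as follows. Visit the nodes in order. At node $j$, with parent values $u$, choose symbol $a$ with probability $N_{j,u,a}/(N_{j,u}+k_j)$. With the remaining probability, discard the partial row and begin it again.
3. Return the first $\nu$ rows, followed by the other $n-\nu$ input rows and the $m$ new rows in uniformly random order.

The new rows have law $Q=\hat P/Z$, where
$$\hat P(x)=\prod_{j=1}^d\frac{N_{j,x_{\mathrm{pa}(j)},x_j}}{N_{j,x_{\mathrm{pa}(j)}}+k_j},\qquad Z=\sum_x\hat P(x).\tag{1}$$
Laplace smoothing would give the $k_j$ pseudo-counts to the symbols. Giving them to the restart instead keeps the second moment of $\hat P/P$ at most one, whatever the depth of the network.

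**Theorem 1 (Amplification without positivity).** *For every graph $G$ and all $n,m\ge1$, the amplifier above has error at most $\Phi_{CK}(n,m)$ on $\mathcal P_G$. In particular, $n_G^*\le CK/\log K$.*

The theorem covers two regimes. When $n\ge K$, the error is $O(m\sqrt K/n)$, the familiar rate for regular families. When $n<K$, the network cannot in general be learned, and $Q$ may be far from $P$. However, the ratio $Q/P$ is typically only $e^{O(K/n)}$, and shuffling hides one row whose ratio is a small power of $n$. This is the source of the logarithmic saving. The main work in the proof is to show that $Z$ is rarely much smaller than $e^{-CK/n}$.

### 3.2 Stratified permutation of two overlapping batches

A *stratified permutation* of an array builds a new array one column at a time. In column $j$, take the rows of the new array with parent values $u$. Fill them with a uniformly random permutation of the symbols that the old array has in stratum $(j,u)$. If the numbers of rows and symbols ever disagree, start over.

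Every array with the original cell counts is equally likely to result. The likelihood of any $P\in\mathcal P_G$ is constant on these arrays. The operation therefore samples from the conditional law of an i.i.d. array given its counts.

On a perfect graph no restart occurs. Indeed, if $i$ is the last parent of $j$, then $\mathrm{pa}(j)\subseteq\mathrm{pa}(i)\cup\{i\}$, so the cell counts of $i$ determine the stratum counts of $j$.

The second amplifier chooses $n_1\in\{1,\dots,n\}$ and forms two batches, rows $1,\dots,n_1$ and rows $n_1,\dots,n$. It applies an independent stratified permutation to each batch and returns the resulting $n+1$ rows.

**Theorem 2 (Amplification by overlapping batches).**

*(a) If $n_1$ is uniform on $\{1,\dots,n\}$, then for every $G$ and $P\in\mathcal P_G$ the error is at most*
$$\Big\{\frac1n\sum_{j=1}^dU_j\big(2\sqrt{k_j}+\log(n+1)\big)\Big\}^{1/2}.$$
*In particular, $n_G^*\le C\sum_jU_j(\sqrt{k_j}+\log K)$.*

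*(b) If $G$ is perfect and $n_1=\lceil n/2\rceil$, then the error at $P\in\mathcal P_G$ is at most*
$$\frac1n\Big\{2\sum_{j=1}^d\ \sum_{u:\,p_{j,u}>0}\frac{k_j-1}{p_{j,u}}\Big\}^{1/2}.$$

Part (a) replaces $k_j$ by $\sqrt{k_j}$ in the number of parameters, up to a logarithmic term. Part (b) recovers the square-root law when no stratum is rare. For example, $O(\sqrt d)$ samples suffice for a Markov chain whose nonzero marginal probabilities are bounded below and whose alphabet has fixed size. The next two sections show that some such assumption is necessary.

## 4 Minimax lower bounds for binary networks

All our lower bounds use families in which each row reveals a few bits of a long secret.

**Definition 2 (Hidden-bit family).** Let $\mathcal K$ be a finite set of *keys*. Let $W$ be a random variable with a fixed law on a finite set, and let $\Gamma(W)\subseteq\mathcal K$. A family $\{P_\theta:\theta\in\{0,1\}^{\mathcal K}\}$ is a *hidden-bit family* if a draw from $P_\theta$ is a fixed injective encoding of $(W,\theta|_{\Gamma(W)})$.

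**Proposition 1 (Monotone statistics obstruct amplification).** *Suppose $\mathcal P_G$ contains a hidden-bit family. Let $V$ be a nondecreasing function on subsets of $\mathcal K$. Put $V_n=V(\Gamma(W_1)\cup\dots\cup\Gamma(W_n))$, where the $W_i$ are independent copies of $W$. Then, for every $t$,*
$$\varepsilon_G(n,m)\ge\tfrac12\Pr(V_n\le t<V_{n+m}).$$

We therefore need a statistic of the revealed keys that counts the rows accurately. In our construction, each row hashes a random seed into $L\asymp K/n$ tables and reveals one key in each. The statistic is the number of seeds all of whose keys have been revealed. It differs from $n$ only through repeated seeds and false positives of the filter, and its variance is $O(n2^{-L})$.

**Theorem 3 (Minimax error).** *There is an absolute constant $d_0$ such that the following holds. Let $d\ge d_0$, $2\le\Delta\le d^{1/4}$ and $\kappa=d2^\Delta$. For all $n,m\ge1$,*
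$$c\,\Phi_{c\kappa}(n,m)\ \le\max_{G\in\mathcal G(d,\Delta,2)}\varepsilon_G(n,m)\ \le\ \Phi_{C\kappa}(n,m).$$
*Moreover, some $G\in\mathcal G(d,\Delta,2)$ has $\varepsilon_G(n,1)\ge2/5$ for all $n\le c\kappa/\log\kappa$.*

Combining the last assertion with Theorem 1 gives the sample complexity.

**Corollary 1 (Sample complexity of binary networks).** *Under the conditions of Theorem 3,*
$$n^*(d,\Delta,2)=\Theta\Big(\frac{d2^\Delta}{\Delta+\log d}\Big).$$

Theorem 3 also describes the growth of $m$ beyond this threshold. At a sufficiently small fixed error, the number of rows that can be added is of order $\sqrt n\,e^{-\Theta(\kappa/n)}$ until $n$ reaches $\kappa$. Afterwards it is of order $n/\sqrt\kappa$.

## 5 Extension to larger alphabets, trees and Markov chains

The hashing in §4 uses nodes with nonadjacent parents. A different statistic gives lower bounds on perfect graphs, at the price of logarithmic factors. Throughout this section, $k\ge6$, $\Delta\ge1$ and $L=\lceil\log_2(10dk^\Delta)\rceil$.

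**Theorem 4 (Lower bounds on perfect graphs).**

*(a) If $d\ge2L^3$, some perfect $G\in\mathcal G(d,\Delta,k)$ has $n_G^*\ge c\,dk^{\Delta-1}/L^2$. For $\Delta=1$, this graph is the path.*

*(b) If $d\ge2L$ and $k\ge2L^2$, some perfect $G\in\mathcal G(d,\Delta,k)$ has $n_G^*\ge c\,dk^{\Delta+1/2}/L$. For $\Delta=1$, this graph is a tree.*

**Corollary 2 (Sample complexity for general alphabets).** *If $d\ge2L^3$, then*
$$c\,dk^{\Delta+1/2}/L^5\ \le\ n^*(d,\Delta,k)\ \le\ C\,dk^{\Delta+1/2}.$$

The model of the path consists of all time-inhomogeneous Markov chains of length $d$. Theorem 4(a) thus shows that one step of memory raises the sample complexity from $\sqrt d$ to $d^{1-o(1)}$. For trees, the worst-case cost $dk^{3/2}$ lies polynomially between the square root $k\sqrt d$ of the number of parameters and the number $dk^2$ itself.

## 6 Discussion

For Bayesian networks, the square-root saving of amplification survives within a stratum but not across strata. On bounded alphabets, the saving that remains in the worst case is logarithmic.

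Several questions remain. First, our lower bounds are worst-case over graphs, and the graph attaining the rate in Theorem 3 depends on $n$. We do not characterize $n_G^*$ for each graph. Second, a factor of $\log d$ separates our bounds for six-state chains, and logarithmic factors remain in Corollary 2. Third, we do not know how to run the amplifier of §3.2 efficiently on graphs that are not perfect. Finally, the upper bounds assume that the graph is known and that every variable is observed.

## Appendix A Auxiliary results

We use three standard inequalities (Boucheron et al., 2013; Last and Penrose, 2017).

- *Harris.* If $f_1,\dots,f_r$ are nonnegative nondecreasing functions of independent real variables, then $\mathsf E\prod_if_i\ge\prod_i\mathsf Ef_i$.
- *Efron–Stein.* If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th of them, then $\mathrm{Var}f\le\sum_i\mathsf E(f-f_i)^2$.
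- *Poisson Poincaré.* If $f$ is a bounded function of independent Poisson counts with means $t_z$, then $\mathrm{Var}f\le\sum_zt_z\mathsf E(D_zf)^2$. Here $D_zf$ is the change in $f$ when count $z$ increases by one.

Shifting the index of summation gives, for every integer $q\ge1$,
$$\mathsf E\frac1{(N+1)\cdots(N+q)}\le\begin{cases}\dfrac1{(r+1)\cdots(r+q)\,p^q},&N\sim\mathrm{Bin}(r,p),\\[2mm] t^{-q},&N\sim\mathrm{Poi}(t).\end{cases}\tag{2}$$

The next lemma is the shuffling bound of Axelrod et al. (2024). We include a proof for completeness.

**Lemma 1.** *Arrange $r$ draws from $P$ and $m$ draws from $Q$, all independent, in uniformly random order. The result is within total variation $m\sqrt{\chi^2(Q\|P)/(r+m)}$ of $P^{r+m}$.*

*Proof.* Write $\chi^2=\chi^2(Q\|P)$ and $y=m^2\chi^2/(r+m)$. We may assume $y\le1$. The likelihood ratio is the average of $\prod_{i\in I}(Q/P)(x^{(i)})$ over the $m$-subsets $I$ of positions. Its second moment is $\mathsf E(1+\chi^2)^{|I\cap I'|}$ for independent uniform $I,I'$.

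Convex functions of a hypergeometric variable have mean at most that under the corresponding binomial (Hoeffding, 1963, Theorem 4). The second moment is therefore at most $(1+m\chi^2/(r+m))^m\le e^y$. Hence $\mathrm{TV}\le\frac12\sqrt{e^y-1}\le\sqrt y$. $\square$

## Appendix B Proof of Theorem 1

Fix $P\in\mathcal P_G$, and put $\lambda=n/4$ and $\alpha=K/\lambda$. For the analysis, extend the input to an infinite i.i.d. sequence and call its first $\nu$ rows the training rows. The multiplicities of the points $x$ among these rows are independent $\mathrm{Poi}(\lambda P(x))$ variables.

Conditioning on $\nu$ and the training rows, Lemma 1 gives
$$\mathrm{TV}(AP^n,P^{n+m})\le\Pr(\nu>n/2)+\mathsf E\min\Big\{1,\ m\sqrt{2\chi^2(Q\|P)/n}\Big\},\tag{3}$$
where we set $\chi^2=\infty$ if $Z=0$.

Almost surely, every observed cell has $P_j(a\mid u)>0$, so $\hat P\ll P$. Let $F=\hat P/P$ on the support of $P$. Then $Z=PF$.

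Call the strata and the cells *features*. Give each stratum of node $j$ weight $w_f=k_j$ and each cell weight $w_f=1$, so that $\sum_fw_f=2K$. For $\Omega\subseteq\operatorname{supp}P$, let $\mu_f=P(f\cap\Omega)$, and let $N^\Omega_f\sim\mathrm{Poi}(\lambda\mu_f)$ count the training rows in $f\cap\Omega$. Define
$$g_\Omega(x)=\prod_{f\ni x}\frac{N_f^\Omega}{N_f^\Omega+w_f},\qquad Y_\Omega=\sum_{x\in\Omega}P(x)g_\Omega(x).$$
We omit the subscript when $\Omega=\operatorname{supp}P$. Note that $Y\ge Y_\Omega$ for every $\Omega$, and that $g(x)>0$ exactly when $F(x)>0$. Let $S=P[g^3F^{-2}\mathbf 1\{F>0\}]$.

**Step 1: two moment bounds.** We show that
$$\mathsf E\,PF^2\le1,\qquad\mathsf ES\le1.\tag{4}$$
Both random variables have the form $\sum_x\prod_jP_j(x_j\mid x_{\mathrm{pa}(j)})\,\phi_j(x_{\mathrm{pa}(j)},x_j)$. Here $\phi_j\ge0$ depends on the data only through $\nu$ and columns $1,\dots,j$. It suffices to check that, for every $j$ and $u$,
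$$\mathsf E\Big[\sum_aP_j(a\mid u)\,\phi_j(u,a)\ \Big|\ \nu,\text{ columns }1,\dots,j-1\Big]\le1.\tag{5}$$
Indeed, (5) lets us remove the nodes one at a time, in the order $d,d-1,\dots,1$.

Write $N=N_{j,u}$, $N_a=N_{j,u,a}$, $k=k_j$ and $q_a=P_j(a\mid u)$, and consider only symbols with $q_a>0$. Under the conditioning in (5), $N$ is fixed and $N_a\sim\mathrm{Bin}(N,q_a)$.

For $PF^2$, the factor is $\phi_j=N_a^2/\{(N+k)q_a\}^2$. The left side of (5) equals
$$\sum_a\frac{N(N-1)q_a+N}{(N+k)^2}\le\frac{N(N-1)+Nk}{(N+k)^2}\le1 .$$

For $S$, the factor is
$$\phi_j=\frac{N^3}{N+k}\cdot\frac{q_a^2N_a}{(N_a+1)^3}\le\frac{N^2q_a^2}{(N_a+1)(N_a+2)} .$$
Its conditional mean is at most one by (2). This proves (4).

Hölder's inequality, applied to $g=F^{2/3}(g^3F^{-2})^{1/3}$ on $\{F>0\}$, gives
$$Y\le Z^{2/3}S^{1/3}.\tag{6}$$

**Step 2: the mean of $Y_\Omega$.** For $N\sim\mathrm{Poi}(t)$ and $w\ge1$, Jensen's inequality gives
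$$\mathsf E\frac N{N+w}=t\,\mathsf E\frac1{N+1+w}\ge\frac t{t+1+w}\ge e^{-2w/t}.$$
Each factor of $g_\Omega(x)$ is nondecreasing in the multiplicities. Harris's inequality therefore yields, for $x\in\Omega$,
$$\mathsf Eg_\Omega(x)\ge\exp\Big(-\sum_{f\ni x}\frac{2w_f}{\lambda\mu_f}\Big).$$
Since $\sum_{x\in\Omega}P(x)\sum_{f\ni x}w_f/\mu_f\le2K$, Jensen's inequality under $P(\cdot\mid\Omega)$ gives
$$\mathsf EY_\Omega\ge P(\Omega)\,e^{-4\alpha/P(\Omega)}.\tag{7}$$

In particular, $\mathsf EY\ge e^{-4\alpha}$. By (4), (6) and Hölder's inequality, $\mathsf EZ\ge(\mathsf EY)^{3/2}\ge e^{-6\alpha}$. Hence
$$\mathsf E\,P(F-1)^2\le2-2\,\mathsf EZ\le12\alpha.\tag{8}$$

**Step 3: the lower tail of $Y$.** A row that lies in many rare features can have a large influence on $Y$. We choose $\Omega$ to exclude such rows.

Let $\tau=4\alpha\log(1+\lambda)$ and start from $\Omega=\operatorname{supp}P$. As long as some $z\in\Omega$ satisfies
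$$\sum_{f\ni z}\frac{w_f}{1+\lambda\mu_f}>\tau,$$
delete $z$ and update the $\mu_f$. The potential $\sum_fw_f\log(1+\lambda\mu_f)$ lies in $[0,2K\log(1+\lambda)]$. By concavity of the logarithm, deleting $z$ lowers it by at least $\lambda P(z)\tau$. The total deleted mass is therefore at most $2K\log(1+\lambda)/(\lambda\tau)=1/2$.

Fix the final set $\Omega$, which does not depend on the data. By (7), $\mathsf EY_\Omega\ge e^{-8\alpha}/2$.

Adding a training row $z\in\Omega$ raises the factor of each feature $f\ni z$ by
$$\frac{w_f}{(N_f^\Omega+w_f)(N_f^\Omega+w_f+1)}.$$
A product of numbers in $[0,1]$ increases by at most the sum of their increments. Thus
$$0\le D_zY_\Omega\le\sum_{f\ni z}\frac{\mu_fw_f}{(N_f^\Omega+1)(N_f^\Omega+2)}.$$

Let $N\sim\mathrm{Poi}(t)$. Since $(N+3)(N+4)\le6(N+1)(N+2)$, inequality (2) gives
$$t\,\Big\|\frac1{(N+1)(N+2)}\Big\|_{L^2}\le\min\Big\{\frac t2,\frac{\sqrt6}t\Big\}\le\frac4{1+t}.$$
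By Minkowski's inequality and the choice of $\Omega$, we get $\|D_zY_\Omega\|_{L^2}\le4\tau/\lambda$ for every $z\in\Omega$. The Poincaré inequality then gives $\mathrm{Var}\,Y_\Omega\le16\tau^2/\lambda$.

Let $\mathcal E=\{Y\ge e^{-8\alpha}/4\}$. By Chebyshev's inequality,
$$\Pr(\mathcal E^c)\le\Pr\big(Y_\Omega<\tfrac12\mathsf EY_\Omega\big)\le4096\,\alpha^2e^{16\alpha}\,\frac{\log^2(1+\lambda)}\lambda.\tag{9}$$

**Step 4: conclusion.** We have
$$\chi^2(Q\|P)=\frac{P(F-Z)^2}{Z^2}\le\frac{P(F-1)^2}{Z^2}.$$
On $\mathcal E$, inequality (6) gives $Z^{-2}\le64e^{24\alpha}S$. The Cauchy–Schwarz inequality, (4) and (8) yield
$$\mathsf E\big[\mathbf 1_{\mathcal E}\sqrt{\chi^2(Q\|P)}\big]\le8e^{12\alpha}\sqrt{12\alpha}.$$

Next, $\Pr(\nu>n/2)\le1/\lambda\le2\sqrt{\alpha/n}$. In (9), we use $\log^2(1+\lambda)\le16\sqrt\lambda$ and $\alpha^{3/2}\le e^{2\alpha}$. Substituting into (3) gives
$$\mathrm{TV}(AP^n,P^{n+m})\le Cm\sqrt{\alpha e^{36\alpha}/n}\le Cm\sqrt{(e^{37\alpha}-1)/n}.$$
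The leading constant can be moved into the exponent, because $C^2(e^x-1)\le e^{C^2x}-1$ for $C\ge1$ and $x\ge0$. This proves the bound $\Phi_{CK}(n,m)$.

Finally, let $n\ge C'K/\log K$ with $C'\ge2C$. Then $\Phi_{CK}(n,1)^2\le\log K/(C'\sqrt K)$, which is at most $1/9$ when $C'$ is large enough. $\square$

## Appendix C Proof of Theorem 2

Fix $n_1$ and let $n_2=n+1-n_1$. Let $X$ be the shared row. For the first batch, let $T_j$ and $S_j$ be the vectors of cell counts and stratum counts of node $j$, and let $T=(T_1,\dots,T_d)$. Note that $S_j$ is a function of $T_j$. Primes refer to the second batch.

Each batch is marginally an i.i.d. sample. If $T$ and $T'$ were independent with their actual marginals, the output would have law exactly $P^{n+1}$. By data processing and Pinsker's inequality, the error is at most $\sqrt{I(T;T')/2}$.

The mutual information is the Kullback–Leibler divergence of the joint law from the product of the marginals. We expand it by the chain rule, revealing
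$$(S_1,S_1'),\ (T_1,T_1'),\ \dots,\ (S_d,S_d'),\ (T_d,T_d')$$
in this order. Let $\beta_j$ be the term for $(S_j,S_j')$ and $\gamma_j$ the term for $(T_j,T_j')$. By convexity, a term can only increase if its first argument is conditioned on further variables.

**The terms $\beta_j$.** The reference law is $\mathcal L(S_j\mid T_{<j})\otimes\mathcal L(S_j'\mid T'_{<j})$. Condition further on $X$. The batches are then independent, so
$$\beta_j\le I(X;S_j\mid T_{<j})+I(X;S_j'\mid T_{<j}').$$

Let $\eta_j(r)$ be the conditional entropy $H(S_j\mid T_{<j})$ for a sample of $r$ i.i.d. rows, with $\eta_j(0)=0$. Subtracting the contribution of $X$ from the counts of the first batch leaves the counts of $n_1-1$ rows independent of $X$. Hence $H(S_j\mid X,T_{<j})=\eta_j(n_1-1)$, and
$$\beta_j\le\eta_j(n_1)-\eta_j(n_1-1)+\eta_j(n_2)-\eta_j(n_2-1).\tag{10}$$

If $n_1$ is uniform on $\{1,\dots,n\}$, then so is $n_2$. The average of (10) telescopes to
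$$\frac{2\eta_j(n)}n\le\frac{2U_j\log(n+1)}n .$$
If $G$ is perfect, then $T_{<j}$ determines $S_j$, and $\beta_j=0$.

**The terms $\gamma_j$.** Under the reference law, the counts in the strata of node $j$ in both batches are independent multinomials. Condition further on all entries of columns $1,\dots,j-1$. The only departure from the reference law is then in the stratum $u$ that contains $X$.

Let $N$ and $N'$ be the sizes of this stratum in the two batches, and let $q_a=P_j(a\mid u)$. The two count vectors share one draw. Their likelihood ratio with respect to independent multinomials is
$$\Lambda=\frac1{NN'}\sum_{a:\,q_a>0}\frac{N_aN_a'}{q_a}.$$
Expand the sum over pairs consisting of one draw from each batch. Under the actual law, the pair that uses the shared draw twice has mean at most $k_j$. Each of the other $NN'-1$ pairs consists of independent draws and has mean one. By Jensen's inequality,
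$$\gamma_j\le\mathsf E\log\Big(1+\frac{k_j-1}{NN'}\Big).$$

Given that $X$ lies in stratum $u$, the variables $N-1$ and $N'-1$ are independent, with laws $\mathrm{Bin}(n_1-1,p_{j,u})$ and $\mathrm{Bin}(n_2-1,p_{j,u})$. By (2), the conditional mean of $1/(NN')$ is at most $1/(n_1n_2p_{j,u}^2)$. Since $\log(1+y)\le\min\{\sqrt y,y\}$, we obtain
$$\gamma_j\le\min\Big\{\frac{U_j\sqrt{k_j}}{\sqrt{n_1n_2}},\ \sum_{u:\,p_{j,u}>0}\frac{k_j-1}{n_1n_2\,p_{j,u}}\Big\}.\tag{11}$$

**Conclusion.** For (a), convexity of the integrand gives
$$\sum_{i=1}^n\frac1{\sqrt{i(n+1-i)}}\le\int_0^{n+1}\frac{dx}{\sqrt{x(n+1-x)}}=\pi .$$
The average of $I(T;T')$ over $n_1$ is therefore at most $n^{-1}\sum_jU_j\{\pi\sqrt{k_j}+2\log(n+1)\}$. Convexity of total variation and Jensen's inequality give the stated error.

For the sample complexity, take $n=\lceil C\sum_jU_j(\sqrt{k_j}+\log K)\rceil$. Then $\log(n+1)\le\log(C+1)+2\log K$, so the error is at most $1/3$ for large $C$.

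For (b), use $\beta_j=0$, the second bound in (11), and $n_1n_2\ge n^2/4$. $\square$

## Appendix D Proof of Proposition 1

Consider an amplifier with error at most $\varepsilon$ on $\mathcal P_G$, and draw $\theta$ uniformly.

Call an output *well formed* if each of its rows lies in the range of the encoding. Such an output names a set $\Gamma_{\rm out}$ of keys and claims values for their bits. Call it *valid* if all these claims agree with $\theta$. Call it *novel* if $\Gamma_{\rm out}$ contains a key not revealed by the input.

A genuine sample is always valid, so $\Pr(\text{not valid})\le\varepsilon$. Given the input and the output, the unrevealed bits of $\theta$ remain uniform. A novel output is therefore valid with conditional probability at most $1/2$. It follows that
$$\Pr(\text{novel and valid})\le\Pr(\text{novel and not valid})\le\varepsilon.$$

A well-formed output that is not novel has $V(\Gamma_{\rm out})\le V_n$. Hence
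$$\Pr(V_{n+m}>t)-\varepsilon\le\Pr\big(\text{valid},\ V(\Gamma_{\rm out})>t\big)\le\Pr(V_n>t)+\varepsilon .$$
Since $V_n\le V_{n+m}$, the claim follows. $\square$

## Appendix E Proof of Theorem 3

The upper bound follows from Theorem 1, because $K\le2\kappa$.

**The family.** Fix integers $L\ge1$ and $s\ge b\ge\Delta-1$, a number $\rho\in(0,1]$, and linear maps $h_1,\dots,h_L:\mathbb F_2^s\to\mathbb F_2^b$. Put $B=2^b$ and $M=2^s$.

The keys are $[L]\times\mathbb F_2^b$. Let $W=(\omega,\xi)$, where $\omega\sim\mathrm{Bern}(\rho)$ and the *seed* $\xi$ is independent and uniform on $\mathbb F_2^s$. If $\omega=1$, the row reveals the keys $(l,h_l(\xi))$ for $l\in[L]$. If $\omega=0$, it reveals none.

We realize this family as a binary network of in-degree at most $\Delta$.

- The bits of $W$ are $1+s$ root nodes.
- Each bit of each address $h_l(\xi)$ is computed by a chain of $s$ partial sums, each of in-degree at most two.
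- Split each address into a prefix of $b-\Delta+1$ bits and a suffix of $\Delta-1$ bits. For each $l$, a binary tree of two-input gates computes one indicator per possible prefix. The indicator is one when $\omega=1$ and $h_l(\xi)$ has that prefix. This takes fewer than $2\cdot2^{b-\Delta+1}$ nodes.
- For each $l$ and each prefix, one output node has the indicator and the suffix bits as parents. It equals the addressed bit of $\theta$ if the indicator is one, and zero otherwise.

There are at most $1+s+Lbs+6LB/2^\Delta$ nodes, and we pad with constant nodes. In every case below,
$$LB\le\kappa/12,\qquad L,s=O(\log\kappa),\qquad B\ge c\kappa/\log\kappa .$$
Since $\log\kappa=O(d^{1/4})$, for large $d_0$ the network fits in $d$ nodes and $b\ge\Delta-1$.

Call $x\in\mathbb F_2^s$ *covered* if all the keys $(l,h_l(x))$ have been revealed. Let $V$ be the number of covered seeds. This statistic is nondecreasing in the set of revealed keys.

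**Lemma 2.** *If $\mathsf EV_n\le M/16$ and $\mathrm{Var}\,V_n\le\sigma^2$, where $1\le\sigma\le M/8$, then*
$$\varepsilon_G(n,m)\ge\tfrac1{160}\min\{1,m\rho/\sigma\}.$$

*Proof.* Let $r=\lceil\sigma\rceil$, so that $r\le2\sigma\le M/4$. By the Chebyshev and Markov inequalities, the event
$$\{|V_n-\mathsf EV_n|\le2\sigma,\ V_n\le M/4\}$$
has probability at least $1/2$.

A new row increases $V$ whenever $\omega=1$ and its seed is uncovered. While $V\le M/2$, this has conditional probability at least $\rho/2$. On the event above, $\min\{V_{n+m}-V_n,r\}$ therefore conditionally dominates $\min\{N,r\}$, where $N$ is binomial with $m$ trials and mean $\bar N=\min\{m\rho/2,r\}$. Since $\min\{N,r\}\ge N-N^2/(4r)$ and $\mathsf EN^2\le\bar N+\bar N^2\le2r\bar N$, we have $\mathsf E\min\{N,r\}\ge\bar N/2$.

The interval $[\mathsf EV_n-2\sigma,\ \mathsf EV_n+2\sigma+r-1]$ contains at most $5r$ integers $t$. Summing over them gives
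$$\sum_t\Pr(V_n\le t<V_{n+m})\ge\bar N/4 .$$
Some term is at least $\bar N/(20r)\ge\frac1{80}\min\{1,m\rho/\sigma\}$. Proposition 1 completes the proof. $\square$

Let $n_0=\lfloor\kappa/(1536\lceil\log_2\kappa\rceil)\rfloor$. We distinguish three ranges of $n$.

**Case 1: $n_0\le n\le\kappa/3072$.** Let $B$ be the power of two in $[64n,128n)$, and take
$$\rho=1,\qquad L=\lfloor\kappa/(1536n)\rfloor\ge2,\qquad M=B2^L .$$

Choose the $h_l$ independently and uniformly among linear maps, as in Carter and Wegman (1979). Two distinct seeds collide under $h_l$ with probability $1/B$. Three distinct seeds all collide with probability $1/B^2$, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Until the maps are fixed, expectations include their choice.

Given the seeds $\xi_1,\dots,\xi_n$, any other seed is covered with probability at most $(n/B)^L\le64^{-L}$. Thus
$$\mathsf E\,\#\{\text{covered seeds not among }\xi_1,\dots,\xi_n\}\le B\,32^{-L},\tag{12}$$
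and $\mathsf EV_n\le B/32\le M/128$.

We next bound $\mathsf E(V_n-V_{n-1}-1)^2$. If the first $n-1$ rows cover $\xi_n$, the square equals one. This has probability at most $n/M+64^{-L}\le2^{-L}$. Otherwise the square equals $J^2$, where $J$ counts the seeds other than $\xi_n$ that are first covered by row $n$.

A seed $x$ counted by $J$ is not among $\xi_1,\dots,\xi_n$. It collides with $\xi_n$ in some table, and with some sampled seed in every other table. A union bound gives
$$\mathsf EJ\le M\cdot\frac LB\cdot64^{-(L-1)}.$$
For an ordered pair $x\ne y$ of such seeds, choose tables $l$ and $l'$ in which $x$ and $y$ respectively collide with $\xi_n$. These two collisions have probability $B^{-2}$, whether or not $l=l'$. In at least $L-2$ other tables, $x$ must collide with a sampled seed. Hence
$$\mathsf EJ(J-1)\le M^2\cdot\frac{L^2}{B^2}\cdot64^{-(L-2)}.$$
Since $M/B=2^L$, we obtain $\mathsf E(V_n-V_{n-1}-1)^2\le C2^{-L}$.

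Apply the Efron–Stein inequality conditionally on the maps, taking $f_i$ to be one plus the value of $V$ without row $i$. This gives
$$\mathsf E\,\mathrm{Var}(V_n\mid h_1,\dots,h_L)\le Cn2^{-L}.$$
By Markov's inequality, we can fix maps for which the conditional mean and variance of $V_n$ are both at most three times their averages. For these maps, Lemma 2 applies with $\sigma^2=\max\{1,3Cn2^{-L}\}$, provided $d_0$ is large. Since $L\ge\kappa/(3072n)$,
$$\varepsilon_G(n,m)\ge c\min\big\{1,\ m\sqrt{2^L/n}\big\}\ge c\,\Phi_{c\kappa}(n,m).$$

**Case 2: $n\le n_0$.** By monotonicity, it suffices to treat $n=n_0$ and $m=1$. Use the parameters and random maps of Case 1. Now $2^L\ge\kappa$.

By (12), $\Pr(V_n>n)\le\kappa^{-4}$. The first $n+1$ seeds contain a repetition with probability at most $n^2/M\le1/64$. If they do not, then $V_{n+1}\ge n+1$. Some choice of maps therefore has $\Pr(V_n\le n<V_{n+1})\ge4/5$. Proposition 1 gives $\varepsilon_G(n_0,1)\ge2/5$. This also proves the last assertion of the theorem.

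**Case 3: $n>\kappa/3072$.** Take $L=1$, and let $B=M$ be the power of two in $(\kappa/24,\kappa/12]$. Let $h_1$ be the identity and $\rho=\kappa/(3072n)$.

Then $V_n$ is the number of revealed keys, so $\mathsf EV_n\le n\rho\le M/16$. The Efron–Stein inequality gives $\mathrm{Var}\,V_n\le n\rho\le\kappa$. Lemma 2 with $\sigma=\sqrt\kappa$ yields
$$\varepsilon_G(n,m)\ge c\min\{1,m\sqrt\kappa/n\}.$$
For $c\le1/3072$ we have $e^{c\kappa/n}-1\le2c\kappa/n$ in this range. The bound is therefore at least $c\,\Phi_{c\kappa}(n,m)$. $\square$

## Appendix F Proofs of Theorem 4 and Corollary 2

Consider the hidden-bit family with keys $[R]\times[L]\times[B]$ in which $W=(r,a_1,\dots,a_L)$ is uniform on $[R]\times[B]^L$. A row reveals the keys $(r,l,a_l)$ for $l\in[L]$. We call $r$ the *class* of the row and $a_l$ its *address* in table $l$.

**Lemma 3.** *If $\mathcal P_G$ contains this family, $2^L\ge10R$ and $B\ge L^2$, then $n_G^*\ge R\sqrt B/12$.*

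*Proof.* Define
$$V=\sum_{r=1}^R\max_{l\in[L]}\#\{a:(r,l,a)\text{ is revealed}\}.$$
This statistic is nondecreasing, and $V_n\le n$ always.

Draw $n+1\le R\sqrt B/6$ rows. The size of a given class is binomial with mean at most $\sqrt B/6$. By Chernoff's bound, it exceeds $\sqrt B$ with probability at most $(e/6)^{\sqrt B}\le2^{-L}$. If it does not, each table contains a repeated address from this class with probability at most $1/2$, independently across tables.

Hence, with probability at least $1-2R2^{-L}\ge4/5$, every class has a table without repeats. In that case $V_{n+1}=n+1$, and Proposition 1 gives $\varepsilon_G(n,1)\ge2/5$. It follows that $2n_G^*\ge n_G^*+1>R\sqrt B/6$. $\square$

**Proof of Theorem 4.** Both constructions have $R\le dk^\Delta$, so $2^L\ge10R$. Also $\Delta\le L$. Unused nodes are constant and are attached as a path.

*(a)* Take $B=L^2$ and $H=\lfloor d/(2L^3)\rfloor$. A class is a pair $r=(z,h)\in[k]^{\Delta-1}\times[H]$. The first $\Delta-1$ nodes form a clique and hold $z$.

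The next $HLB$ nodes are indexed by $(h',l,a)\in[H]\times[L]\times[B]$ in lexicographic order. The parents of each are the clique and the preceding such node, if there is one. The value at $(h',l,a)$ is

- *before*, if $h'<h$;
- *after*, if $h'>h$;
- *seeking*, if $h'=h$ and $a<a_l$;
- the bit $\theta(r,l,a)$, if $h'=h$ and $a=a_l$;
- *done*, if $h'=h$ and $a>a_l$.

This uses six symbols. To see that the sequence is a Markov chain given $z$, condition on its values up to position $(h',l,a)$.

- If the current value is *before*, then $h$ is uniform on the integers of $[H]$ above $h'$, and all addresses are still uniform.
- If it is *after*, the future is constant.
- If it is *seeking*, then $h=h'$, the address $a_l$ is uniform above $a$, and later addresses are uniform.
- If it is a bit or *done*, then $h=h'$, the rest of table $l$ is *done*, and later addresses are uniform.

In each case, the law of the future depends only on $z$, the position and the current value. The graph is perfect and has in-degree at most $\Delta$. Lemma 3 gives
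$$n_G^*\ge Hk^{\Delta-1}L/12\ge c\,dk^{\Delta-1}/L^2.$$

*(b)* Take $B=\lfloor k/2\rfloor\ge L^2$ and $H=\lfloor d/(2L)\rfloor$. The graph has $H$ hubs. Each hub is a clique of $\Delta$ nodes together with $L$ leaves, whose parents are the nodes of that clique. The first nodes of consecutive hubs are joined in a path.

Exactly one hub is active, and it is chosen uniformly. The first node of a hub takes the value *before* or *after*, according to its position relative to the active hub. In the active hub, it is uniform on the other $k-2$ symbols. These first nodes form a Markov chain. The remaining clique nodes of the active hub are uniform on $[k]$.

The class consists of the index of the active hub and its $\Delta$ clique values, so $R=H(k-2)k^{\Delta-1}$. Leaf $l$ of the active hub holds $(a_l,\theta(r,l,a_l))$, which takes at most $2B\le k$ values. All other nodes are constant. The graph is perfect and has in-degree at most $\Delta$. Lemma 3 gives $n_G^*\ge c\,dk^{\Delta+1/2}/L$. $\square$

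**Proof of Corollary 2.** For the lower bound, use Theorem 4(b) if $k\ge2L^2$. Otherwise $k^{3/2}\le3L^3$, and Theorem 4(a) gives the claim.

For the upper bound, every graph in $\mathcal G(d,\Delta,k)$ has $K\le dk^{\Delta+1}$, and $\log(dk^{\Delta+1})\asymp L$. Theorems 1 and 2(a) give
$$n^*(d,\Delta,k)\le C\,dk^\Delta\min\{k/L,\ \sqrt k+L\}.$$
If $\sqrt k\le L$, the first term of the minimum is at most $\sqrt k$. Otherwise the second is at most $2\sqrt k$. $\square$
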